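# Tight Bounds for Noiseless Inverse Optimization with Added Correct Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse optimization (IO) learns a linear objective from an expert's decisions. Fatemi et al. (2026) proved that $T$ i.i.d. noiseless demonstrations give mismatch $\mathcal O(d/T)$ with $d$ parameters, whatever the number of actions. We determine how much of this guarantee survives when $m$ further demonstrations, *all correct*, are chosen after seeing the sample and mixed into it. For every $d\ge 11$, the minimax action mismatch is $\Theta(\min\{1,d(m+1)/T\})$. Enlarging the dataset by a $1/d$ fraction can therefore force constant mismatch on every learner. In the worst case, correct insertions do as much damage as wrong ones chosen with knowledge of the test context. The lower bound uses finite action sets and also applies to set-level mismatch. Two further results mark its limits. If the context distribution is known, the rate is $(d+m)/T$ up to a logarithm. Regret remains $\mathcal O(d\log(dT)/T)$ under any number of correct insertions.

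## 1 Introduction

For a context $s$, a feasible set $\mathbb A(s)$ and a known feature map $\psi$ with values in $\mathbb R^d$, a parameter $\theta$ prescribes the decision

$$
a_\theta(s)\in\mathcal A_\theta(s):=\arg\max_{a\in\mathbb A(s)}\langle\theta,\psi(s,a)\rangle .
$$

An expert acts according to an unknown $\theta^\star$, whose optimal action is unique in every context. A learner sees demonstrations $(s_t,a_{\theta^\star}(s_t))$ and returns a parameter $\hat\theta$ or, more generally, a policy $\hat a$. On a fresh context $s\sim\mathbb P_{\mathcal S}$, we measure

$$
\begin{aligned}
&\text{set-level mismatch:} &&\mathbb P_{\mathcal S}\big(a_{\theta^\star}(s)\notin\mathcal A_{\hat\theta}(s)\big),\\
&\text{action-level mismatch:} &&\mathbb P_{\mathcal S}\big(\hat a(s)\ne a_{\theta^\star}(s)\big).
\end{aligned}
$$

Fatemi et al. (2026) bound both by $\mathcal O(d/T)$ from $T$ i.i.d. demonstrations. Unlike classical uniform convergence bounds, theirs do not involve the number of actions. They also suggest choosing contexts adaptively, so that the set of consistent parameters shrinks faster.

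This raises the question of how far their guarantee extends beyond a purely i.i.d. sample. We study a mild departure. The whole sample is kept, and someone who has inspected it adds $m$ demonstrations by the same expert. The learner receives the pooled data without being told which part was added. Each addition is a valid constraint on $\theta^\star$, so any bound that holds for all consistent parameters is unaffected. We show that the bound of Fatemi et al. loses a factor $m+1$, and that no choice of learner avoids this loss.

Our contributions are as follows.

1. **A lower bound for all learners.** For $d\ge11$, every learner can be forced to have mismatch $\Omega(\min\{1,d(m+1)/T\})$ (Theorem 3.1). This is our main result.
2. **A matching upper bound.** A vote among incenter estimators attains this rate, even if the insertions are wrong (Proposition 2.1). The incenter alone can fail after one correct insertion (Example 1).
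3. **Guarantees that survive.** Knowing $\mathbb P_{\mathcal S}$ replaces the product $d(m+1)$ by the sum $d+m$, up to a logarithm (Proposition 2.2). A rounded centroid has a regret bound independent of $m$ (Proposition 2.3).

### 1.1 Related work

**Generalization in IO.** Daniely and Shalev-Shwartz (2014) used sample compression to learn linear multiclass predictors at a cost independent of the number of labels. They also showed that some consistent estimators do much worse, and Example 1 adapts their construction. Fatemi et al. (2026) obtain the rate $d/T$ through the scenario theory of Campi and Garatti (2008). With at most $K$ actions, uniform convergence gives $\mathcal O(d\log(KT)/T)$ for every parameter that makes the demonstrated actions uniquely optimal. Kitaoka (2026, Theorem 6.3) proves a recent bound of this type.

**Monotone adversaries.** The insertion model is due to Larsen et al. (2026). In binary classification it costs at most a logarithmic factor, which Mehrotra (2026) and Johny (2026) study further. The closest result we know, cited from memory, is that of Asilis et al. (2026). They construct an abstract multiclass problem of constant DS dimension that becomes unlearnable with $m=T$ insertions, and they show that $m=o(T)$ preserves learnability. Our lower bound holds for linear objectives and determines the joint dependence on $d$, $m$ and $T$. The usual disjoint union of constant-dimensional examples does not give this dependence, because its components have to share the insertion budget.

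**Data poisoning.** Voting over disjoint blocks is a standard defense (Levine and Feizi, 2021; Gao et al., 2021). Hanneke et al. (2022) show that error of order $dm/T$ is optimal for VC dimension $d$ when an attacker knows the test point and may falsify $m$ examples. Our lower bound has the same order, although the attacker has neither power.

**Online IO.** Cumulative regret against adversarial contexts is now known to be $\mathcal O(d)$ (Cai et al., 2026) and, optimally, $\mathcal O(\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026). These results do not control mismatch. Their usual conversion to a bound on fresh contexts also requires independence, which insertions break.

**Table 1.** Worst-case rates, with mismatch bounds truncated at a constant. Our lower bounds assume $d\ge11$.

| Data | Metric | Upper bound | Lower bound |
|---|---|---|---|
| i.i.d. (Fatemi et al.) | Action mismatch | $\mathcal O(d/T)$ | $\Omega(d/T)$ |
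| $m$ insertions | Action mismatch | $\mathcal O(d(m+1)/T)$ | $\Omega(d(m+1)/T)$ |
| $m$ insertions, known $\mathbb P_{\mathcal S}$ | Action mismatch | $\mathcal O((d\log T+m)/T)$ | $\Omega((d+m)/T)$ |
| Any number of insertions | Regret | $\mathcal O(d\log(dT)/T)$ | Not studied here |

### 1.2 Problem terminology

The *clean sample* consists of $T$ demonstrations with i.i.d. contexts from $\mathbb P_{\mathcal S}$. A possibly randomized *inserter* knows $\theta^\star$, $\mathbb P_{\mathcal S}$ and the clean sample. It selects $m$ contexts, and the expert labels them. The learner knows $T$ and $m$ and receives all $T+m$ demonstrations in uniformly random order. The inserter sees neither the fresh context nor the learner's random choices. We assume that maxima are attained, that all rules are measurable, and that $a_\theta$ breaks ties by a fixed rule.

For a demonstration $(s_t,a_t^\star)$, write $\delta_t(a)=\psi(s_t,a)-\psi(s_t,a_t^\star)$. An index set $E$ of demonstrations has the consistency set

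$$
\mathcal C_E=\{\theta:\langle\theta,\delta_t(a)\rangle\le0\ \text{ for all }t\in E,\ a\in\mathbb A(s_t)\}
$$

and the incenter estimator

$$
\hat\theta^{\rm in}_E=\arg\min_\theta\|\theta\|^2\quad\text{s.t.}\quad\langle\theta,\delta_t(a)\rangle\le-\|\delta_t(a)\|\ \text{ for all }t\in E,\ a\in\mathbb A(s_t).
$$

We set $\hat\theta^{\rm in}_E=0$ if the program is infeasible, and we denote its greedy policy by $f_E$.

**Assumption 1.** The consistency set of the clean sample almost surely has nonempty interior.

This holds whenever the action sets are finite. Under Assumption 1, the action-level theorem of Fatemi et al. (2026), after integration of its tail bound, states that $t$ clean demonstrations with $d\le t\le T$ give

$$
\mathbb E\,\mathbb P_{\mathcal S}\big(\mathcal A_{\hat\theta^{\rm in}}(s)\ne\{a_{\theta^\star}(s)\}\big)\le\frac d{t+1}.\tag{1}
$$

## 2 Generalization Guarantees under Insertions

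We first show that (1) can fail on pooled data, and then give the guarantees that replace it. The three propositions are proved in Appendix B.

### 2.1 Action-level mismatch upper bounds

**Example 1 (One correct insertion defeats the incenter).** Let $d=3$. Take $3\cdot2^T$ distinct unit vectors $\nu_i\in\mathbb R^2$, and choose $c\in(1/2,1)$ with $\langle\nu_i,\nu_j\rangle<c$ for $i\ne j$. Action $0$ has feature $0$, and action $i$ has feature $(-c,\nu_i)$. A clean context offers action $0$ and, independently, each other action with probability $1/2$. The expert $\theta^\star=(1,0,0)$ always chooses action $0$.

With probability at least $1-e^{-3}$, some action $i$ is never offered in the clean sample. Rotate coordinates so that $\nu_i=(1,0)$. Insert a context that offers action $0$ and three actions with features $(-1,1,0)$ and $(-w/2,-w,\pm1)$, where $w>0$ is small. The expert again chooses action $0$. The new incenter constraints are

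$$
\theta_1-\theta_2\ge\sqrt2,\qquad w(\theta_1/2+\theta_2)-|\theta_3|\ge\sqrt{1+5w^2/4}.
$$

The point with $\theta_3=0$ and equality in both is $\frac2{3w}(1,1,0)+\mathcal O(1)$. For small $w$ it is their least-norm solution, because $(1,1)=\frac13(1,-1)+\frac43(\frac12,1)$ makes the KKT multipliers positive. It also satisfies the clean constraints, since $(1,1,0)$ gives a negative score to every nonzero action in the clean sample. It is therefore the pooled incenter.

This parameter gives action $i$ a positive score. Its mismatch is at least $1/2$, and each error loses $c>1/2$ in true score.

Splitting the data limits the influence of any one demonstration.

**Proposition 2.1 (Voting).** *Under Assumption 1, draw $M=4m+1$ disjoint random blocks of $\lfloor T/M\rfloor$ demonstrations, and take a plurality vote of their incenter policies. The expected action-level mismatch is at most*

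$$
\frac{4d(4m+1)}T .
$$

*There is also a learner that returns a single parameter and has expected action-level mismatch at most $4d(d+1)^2(m+1)/T$. Both bounds remain valid if the insertions are mislabeled and depend on the fresh context.*

A learner that knows the context distribution can do better.

**Proposition 2.2 (Known context distribution).** *Suppose that Assumption 1 holds, $T>d$ and $\beta\in(0,1)$. A learner that knows $\mathbb P_{\mathcal S}$ can guarantee, with probability at least $1-\beta$, action-level mismatch at most*

$$
\frac{6\big(m+d\log(T+1)+\log(1/\beta)\big)}{T-d}.
$$

### 2.2 Regret upper bound

Define the regret of $\theta$ at $s$ by

$$
\rho_\theta(s)=\langle\theta^\star,\psi(s,a_{\theta^\star}(s))-\psi(s,a_\theta(s))\rangle .
$$

Fatemi et al. bound regret through mismatch. That route now costs a factor $m+1$, but a direct argument avoids it.

Let $\mathbb B$ be the unit ball and $\mathcal C$ the consistency set of the pooled data. Fix in advance a net $\mathcal N$ of $2\mathbb B$ with radius $1/((d+1)T)$ and at most $(1+4(d+1)T)^d$ points. Let $\hat\theta$ be a point of $\mathcal N$ nearest to the centroid of $(\mathcal C\cap\mathbb B)+\mathbb B/T$. Centroids of enlarged consistency sets go back to Gollapudi et al. (2021). Here the rounding is what protects against insertions.

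**Proposition 2.3 (Regret).** *Suppose that every feature set $\psi(s,\mathbb A(s))$ has diameter at most $B$. With probability at least $1-\beta$ over the clean sample, simultaneously for all collections of correct insertions,*

$$
\mathbb E_{\mathcal S}\,\rho_{\hat\theta}(s)\le\|\theta^\star\|B\,\frac{d+d\log(1+4(d+1)T)+\log(1/\beta)}T .
$$

## 3 Tightness of the Guarantees

Set-level mismatch needs a normalization that excludes $\hat\theta=0$. As in the lower bound of Fatemi et al., we use $\Theta=\{\theta\in\mathbb R^d:\theta_1=1\}$.

### 3.1 Minimax lower bound

**Theorem 3.1 (Lower bound under correct insertions).** *Let $T\ge1$, $m\ge0$, $k\ge1$ and $d\ge6k+5$ be integers. There is an IO model with finitely many contexts, at most $2^{\operatorname{poly}(k,m)}$ actions, and features in the unit ball of $\mathbb R^d$, with the following property. For every possibly randomized learner, there are $\theta^\star\in\Theta$, a distribution $\mathbb P_{\mathcal S}$ and an inserter such that*

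$$
\mathbb E\,\mathbb P_{\mathcal S}\big(\hat a(s)\ne a_{\theta^\star}(s)\big)\ge\frac1{40}\min\Big\{1,\frac{k(m+1)}T\Big\}.
$$

*The same bound holds for the set-level mismatch of every estimator with values in $\Theta$. For $k=1$, the distribution $\mathbb P_{\mathcal S}$ is fixed in advance and may be revealed to the learner.*

For $d\ge11$, take $k=\lfloor(d-5)/6\rfloor\ge d/16$. Let $\mathfrak M(d,m,T)$ be the minimax expected action-level mismatch, in the worst case over models with finite action sets. Theorem 3.1 and Proposition 2.1 give

$$
\frac1{640}\min\Big\{1,\frac{d(m+1)}T\Big\}\le\mathfrak M(d,m,T)\le16\min\Big\{1,\frac{d(m+1)}T\Big\}.
$$

The case $k=1$ shows that the term $m/T$ in Proposition 2.2 is necessary. A term $d/T$ is also necessary, because the classical lower bound of Ehrenfeucht et al. (1989) uses a fixed context distribution.

**Idea of the proof.** The expert has $k$ favorite items, and each informative clean context offers one of them. The inserter finds another item $u_0$ that, by chance, was never offered. It adds a group of contexts in which the expert chooses $u_0$. The data then contain $k+1$ groups that look alike. A fresh context typically offers both $u_0$ and one favorite, and the learner cannot tell which of the two came from the inserted group. One inserted group thus competes with all $k$ clean groups, which produces the product $km$.

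Two obstacles must be overcome. First, $\theta^\star$ is fixed before $u_0$ is chosen, so it must rank many candidates highly using few parameters. We place the candidates on a line. Second, the inserter must withhold the other items on this line without being noticed. We arrange that many lines through $u_0$ lose all their other items by chance.

### 3.2 The hard instance

Set

$$
p=\tfrac18\min\{1,k(m+1)/T\},\qquad\lambda=pT/k\le(m+1)/8,\qquad\gamma=1/256,
$$

$$
n=256k(m+1),\quad b=n^2,\quad r=n^4,\quad Q=2^b,\quad N=n^{4n+2},\quad\eta=n^{-4}.
$$

Since $n\ge256$, we have $\log_2n\le n/32$, and therefore

$$
N\eta^n=n^2,\qquad(2^r-1)\eta^{bn}\ge n^2,\qquad\frac{rN}Q\le\frac1n\le\gamma,\qquad(k+1)\lambda\le\frac n{1024}.\tag{2}
$$

**Contexts and actions.** The *items* are the points of $U=\{0,\dots,Q-1\}^r$. There is one *item switch* for each item. For each $i\in[b]$, there is also one *class switch* for each residue class of $U$ modulo $2^i$, taken coordinatewise. A context specifies which switches are closed. An item is *available* if its item switch and the switches of its $b$ classes are all open.

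The feasible actions are the available items, one *blend* for each pair of distinct available items, and a null action $\bot$. Blends are needed only for the set-level claim. In the *blank* context every switch is closed, so only $\bot$ is feasible. There are at most $|U|^2=2^{2n^6}$ actions.

**The expert.** Draw *favorites* $u_1,\dots,u_k$ and a point $z$ uniformly from $U$. Draw $v$ uniformly from $V=\{0,1\}^r\setminus\{0\}$. All draws are independent. Write $\omega=(u_1,\dots,u_k,z,v)$ and $L=(z+\mathbb Rv)\cap U$.

**Lemma 3.2 (Linear realization).** *There are features in the unit ball of $\mathbb R^d$, independent of $\omega$, and parameters $\theta_\omega\in\Theta$ with the following properties.*

*(a) In every context, $\theta_\omega$ has a unique optimal action. It is a favorite if one is available. Otherwise it is an item of $L$, if one is available.*

*(b) For every $\theta\in\Theta$ and every context $s$, the set $\mathcal A_\theta(s)$ contains at most one item.*

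*Proof.* Choose a linear map $\pi=(x,y):\mathbb R^r\to\mathbb R^2$ satisfying two conditions:

- The coordinate $x$ is injective on $U$.
- For $q,z\in U$ and $v\in V$, the vectors $\pi(q-z)$ and $\pi(v)$ are linearly independent whenever $q-z$ and $v$ are.

Such a map exists, because these conditions exclude only the zero sets of finitely many nonzero polynomials in the entries of $\pi$. Since $0,v\in U$, we have $x(v)\ne0$. Hence there are $\alpha_0,\alpha_1$, depending on $\omega$, such that an item $q$ lies in $L$ exactly when $y(q)=\alpha_1x(q)+\alpha_0$.

Give item $q$ the features

$$
-x(q)^iy(q)^j,\qquad i\ge0,\quad0\le j\le2,\quad1\le i+j\le2k+2 .
$$

There are $6k+5$ of them. List $(i,j)=(2k,2)$ first, and pad with zeros to dimension $d$. For $\tau>0$, consider

$$
H_\omega(q)=\Big(\big(y(q)-\alpha_1x(q)-\alpha_0\big)^2+\tau\Big)\prod_{g=1}^k\big(x(q)-x(u_g)\big)^2 .
$$

The coefficients of its nonconstant monomials form a vector $\theta_\omega$ with first coordinate $1$. The score of $q$ under $\theta_\omega$ is $-H_\omega(q)$ plus a constant.

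The function $H_\omega$ vanishes on the favorites. On the other items of $L$, it is positive and tends to zero with $\tau$. On all remaining items, it has a positive lower bound independent of $\tau$. For small $\tau$, these three classes of items are therefore strictly ranked in the stated order. A small generic change in the coefficient of $x$ preserves this ranking and makes all item scores distinct.

There are finitely many $\omega$. Choose $\sigma>0$ smaller than half of every gap between two item scores under any $\theta_\omega$. Give the blend of $q$ and $q'$ the feature $(\psi(q)+\psi(q'))/2+\sigma e_1$. Give $\bot$ the feature $-Ce_1$, with $C$ so large that every $\theta_\omega$ ranks it below all items. The best available item then beats all other actions, which proves (a).

If two items tie under some $\theta\in\Theta$, their blend scores $\sigma$ more than both. This proves (b). Finally, rescale all features into the unit ball. ∎

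**The context distribution.** To *draw a random pattern* means to close each switch independently with probability $\eta$. With probability $1-p$, the distribution $\mathbb P_\omega$ returns the blank context. Otherwise it draws a *type* $h$ uniformly from $[k]$, draws a random pattern, and closes the item switches of $u_g$ for all $g\in[k]\setminus\{h\}$. For $k=1$, this distribution does not depend on $\omega$.

**The inserter.** Given $\omega$ and the clean sample, the inserter proceeds as follows.

1. Consider the $N$ distinct candidates $z+jv\bmod Q$, for $0\le j<N$. Choose $u_0$ uniformly among those whose item switch is closed in every clean context. If there are none, choose uniformly among all candidates.
2. Draw $T_0\sim\operatorname{Poisson}(\lambda)$, and draw $T_0$ independent random patterns. In each, close the item switches of $u_1,\dots,u_k$ and the $b$ class switches
$$
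u_0+2^{i-1}v\pmod{2^i},\qquad i\in[b].\tag{3}
$$
3. If $T_0\le m$, insert these contexts and $m-T_0$ blanks. Otherwise insert $m$ blanks.

If $u_0\in L$, the switches (3) make every other item of $L$ unavailable. Indeed, such an item equals $u_0+tv$ for an integer $0<|t|<Q$. Write $t$ as $2^{i-1}$ times an odd number, with $i\in[b]$. Then $u_0+tv\equiv u_0+2^{i-1}v\pmod{2^i}$.

### 3.3 Proof of the lower bound

*Proof of Theorem 3.1.* We average over $\omega$, with $\theta^\star=\theta_\omega$ and $\mathbb P_{\mathcal S}=\mathbb P_\omega$. Condition on the event, of probability $p$, that the fresh context $s$ is drawn with a type, and call this type $h$. This event is independent of $\omega$ and of the data.

For $g\in[k]$, let *group $g$* consist of the $T_g$ clean contexts of type $g$. Let *group $0$* consist of the $T_0$ contexts generated by the inserter, whether or not it uses them. Let $\Xi$ record $u_0,\dots,u_k$, the groups, $h$ and $s$. It does not record $z$ or $v$.

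From $\Xi$, form a dataset by labeling every context of group $g$ with $u_g$, padding with blank demonstrations to size $T+m$, and shuffling. Let $\tilde a$ be the learner's prediction at $s$ on this dataset. Set $\tilde a=\bot$ if there are too many contexts or some label is unavailable.

We now change the law of $\Xi$ in three steps and bound the total variation distance of each change.

**Step 1: group sizes.** Replace $T_1,\dots,T_k$ by independent $\operatorname{Poisson}(\lambda)$ variables. Their sum changes from $\operatorname{Bin}(T,p)$ to $\operatorname{Poisson}(Tp)$. Given the sum, the split into groups is uniform multinomial in both cases. By Lemma A.1, the distance is at most $p\le1/8$.

By (2) and Markov's inequality, $T_0+\dots+T_k>n$ now has probability at most $\gamma$.

**Step 2: the choice of $u_0$.** Instead of searching for a candidate, choose $j$ uniformly in advance. Set $u_0=z+jv\bmod Q$, and force its item switch to be closed in groups $1,\dots,k$.

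To bound the distance, condition on $\omega$ and the group sizes. A favorite is among the candidates with probability at most $kN/|U|\le\gamma$. Suppose that none is, and that the groups contain at most $n$ contexts.

For each candidate, consider the states of its item switch throughout groups $1,\dots,k$. These $N$ vectors are i.i.d. and independent of the other clean switches. Each is entirely closed with probability at least $\eta^n$. Blank contexts do not affect the inserter's choice. Lemma A.2 and (2) bound the conditional distance by $1/n\le\gamma$. Including the two excluded events, this step costs at most $3\gamma$.

Since $z$ is uniform and $j$ is now independent of $\omega$, the items $u_0,\dots,u_k$ are now i.i.d. uniform on $U$ and independent of $v$.

**Step 3: the direction of the line.** Stop forcing the switches (3) to be closed in group $0$.

After Step 2, the direction $v$ affects $\Xi$, given $u_0,\dots,u_k$, only through these switches. Condition on these items and on the group sizes, and suppose that $T_0\le n$. Distinct $v\in V$ give disjoint sets of switches in (3). Without forcing, each set is closed throughout group $0$ with probability $\eta^{bT_0}\ge\eta^{bn}$, independently of the others. Lemma A.2, with $v$ as the index, and (2) bound the conditional distance by $\gamma$. This step costs at most $2\gamma$.

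**The resulting law.** We have reached a law $\mathbb P_*$ within total variation distance $1/8+5\gamma$ of the true law of $\Xi$. It has the following description.

- The items $u_0,\dots,u_k$ are i.i.d. uniform, and the sizes $T_0,\dots,T_k$ are i.i.d. $\operatorname{Poisson}(\lambda)$.
- Each context in group $g$ is a random pattern in which the item switches of all $u_{g'}$ with $g'\ne g$ are then closed.
- The type $h$ is uniform on $[k]$. The context $s$ is a random pattern in which the item switches of all $u_g$ with $g\notin\{0,h\}$ are then closed.

All underlying draws are independent. Given $h$, exchanging the indices $0$ and $h$ preserves this law. It changes neither $s$ nor the multiset given to the learner. Hence

$$
\mathbb P_*(\tilde a=u_h,\ u_0\ne u_h)=\mathbb P_*(\tilde a=u_0,\ u_0\ne u_h)\le\tfrac12.\tag{4}
$$

**Return to the true experiment.** Let $G$ be the event, determined by $\Xi$, that

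- $T_0\le m$;
- $u_0,\dots,u_k$ are distinct;
- each $u_g$ is available throughout group $g$, and $u_h$ is available in $s$.

Under $\mathbb P_*$, the first condition fails with probability at most $\lambda/(m+1)\le1/8$. The second fails with probability at most $(k+1)^2/|U|\le\gamma$. Given the second, the third fails with probability at most $((k+1)\lambda+1)(b+1)\eta\le\gamma$. Together with (4), this shows that in the true experiment

$$
\mathbb P\big(G^c\cup\{\tilde a=u_h\}\big)\le\Big(\frac18+5\gamma\Big)+\Big(\frac18+2\gamma\Big)+\frac12 .
$$

Let $W$ be the event that $z+jv$, computed without reduction modulo $Q$, leaves $U$ for some $0\le j<N$. Then $\mathbb P(W)\le rN/Q\le\gamma$, and $u_0\in L$ outside $W$.

On $G\setminus W$, Lemma 3.2(a) shows that the expert chooses $u_g$ in each clean group $g$, and $u_h$ at $s$. In group $0$, no favorite is available and $u_0$ is the only available item of $L$, so the expert chooses $u_0$. The dataset defining $\tilde a$ is therefore the true pooled dataset.

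It follows that, with conditional probability at least

$$
1-\frac34-8\gamma=\frac7{32}>\frac15,
$$

the expert chooses an item at $s$ and the learner predicts something else. Removing the conditioning gives average mismatch at least $p/5$. Some $\omega$ attains at least this average, which proves the action-level claim.

For an estimator $\hat\theta\in\Theta$, apply the argument to the policy that returns the item in $\mathcal A_{\hat\theta}(s)$, or $\bot$ if there is none. This policy is well defined by Lemma 3.2(b). Whenever it misses an item chosen by the expert, that item lies outside $\mathcal A_{\hat\theta}(s)$. This proves the set-level claim. The claim for $k=1$ holds because $\mathbb P_\omega$ is then independent of $\omega$. ∎

## 4 Limitations and Concluding Remarks

The $\mathcal O(d/T)$ mismatch guarantee for noiseless IO extends to a bounded number of adaptive correct insertions, and no further. With $m$ insertions, the worst-case effective sample size is $T/(m+1)$. Some questions remain open.

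**Provenance.** The inserter knows the expert, and the learner does not know which demonstrations were inserted. A learner that selects its own extra contexts can set them aside and retain (1). Our result shows that losing this record can cost a factor $m+1$.

**Number of actions.** The uniform bound $\mathcal O(d\log(KT)/T)$ shows that a loss of order $m\le T/d$ requires $\log(KT)=\Omega(m)$. Our construction has $\log K$ polynomial in $d$ and $m$. We have not determined the sharp dependence on $K$.

**Single-parameter estimators.** The vote in Proposition 2.1 need not be the greedy policy of any parameter. For learners that must return one parameter, our bounds place the coefficient of $(m+1)/T$ between orders $d$ and $d^3$.

**Small dimension.** We have not optimized the threshold $d\ge11$.

## References

- J. Asilis, S. Dughmi and C. Pabbaraju. When clean data hurts: learning with monotone corruptions beyond binary classification. Preprint, 2026. Cited from memory.
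- A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.
- T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.
- Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
- M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- P. Fatemi, H. Maskan, S. Sra and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
- J. Gao, A. Karbasi and M. Mahmoody. Learning and certification under instance-targeted poisoning. *UAI*, 2021.
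- S. Gollapudi et al. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
- A. Gupta et al. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
- S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.
- J. S. Johny. When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020, 2026.
- A. Kitaoka. Outperformance inverse optimization: learning objective functions that outperform agent decisions. arXiv:2610.09890, 2026.
- K. G. Larsen, C. Pabbaraju and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.
- A. Levine and S. Feizi. Deep partition aggregation: provable defenses against general poisoning attacks. *ICLR*, 2021.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
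- A. Mehrotra. Optimal rates for learning with monotone adversaries. Preprint, 2026. Cited from memory.
- S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
- J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

## A Background and Auxiliary Lemmas

**Lemma A.1 (Barbour and Hall, 1984).** *The total variation distance between $\operatorname{Bin}(T,p)$ and $\operatorname{Poisson}(Tp)$ is at most $p$.*

The next lemma is a standard second-moment estimate.

**Lemma A.2 (Planting one event).** *Let $X_1,\dots,X_R$ be i.i.d., and suppose that $\mathbb P(X_1\in F)=q>0$. Consider two experiments.*

1. *Draw $X=(X_1,\dots,X_R)$. Then choose $j$ uniformly among the indices with $X_j\in F$, or among all indices if there are none.*
2. *Choose $j$ uniformly. Then draw $X$ conditioned on $X_j\in F$.*

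*The two laws of $(X,j)$ are within total variation distance $(Rq)^{-1/2}$.*

*Proof.* Let $Z$ count the indices with $X_i\in F$. The law of $X$ in the second experiment has density $Z/(Rq)$ with respect to its law in the first. When $Z>0$, the conditional law of $j$ given $X$ is the same in both. The distance is therefore $\frac12\mathbb E|Z/(Rq)-1|$, where $Z\sim\operatorname{Bin}(R,q)$. Cauchy–Schwarz gives the bound. ∎

We also use three classical facts about $\mathbb R^d$. See Matoušek (2002) for the first two and Bonnesen and Fenchel (1934) for the third.

- **Helly's theorem.** If finitely many convex sets have empty intersection, then so do some $d+1$ or fewer of them.
- **The centerpoint theorem.** For any $M$ points, counted with multiplicity, there is a point such that every closed halfspace containing it contains at least $M/(d+1)$ of them.
- **The Minkowski–Radon inequality.** If a convex body $\mathcal K$ has centroid $c$, then $c+(c-x)/d\in\mathcal K$ for every $x\in\mathcal K$.

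## B Proofs

### B.1 Proof of Proposition 2.1

Consider $M$ disjoint random blocks of size $t=\lfloor T/M\rfloor$. For either choice of $M$ below, the claimed bound exceeds $1$ if $t<d$, so assume $t\ge d$.

Call a block *clean* if it contains no inserted index. At most $m$ blocks are not clean. Call a block *bad* if its incenter does not make the expert's action uniquely optimal at the fresh context.

The indices of a block are independent of the clean sample and the fresh context. By (1), a given block is both clean and bad with probability at most $d/(t+1)\le dM/T$. The expected number of clean bad blocks is thus at most $dM^2/T$. This argument does not use the content of the insertions.

Take $M=4m+1$. If the vote errs, at least $M/2$ blocks are bad, and at least $M/2-m\ge M/4$ of them are clean. Markov's inequality bounds the probability of an error by $4dM/T$.

For a single parameter, take $M=2(d+1)(m+1)$, and let $\hat\theta$ be a centerpoint of the block incenters. If $a=a_{\hat\theta}(s)$ differs from the expert's action, then $\hat\theta$ lies in the halfspace

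$$
\{\theta:\langle\theta,\psi(s,a)-\psi(s,a_{\theta^\star}(s))\rangle\ge0\}.
$$

This halfspace contains at least $2(m+1)$ block incenters. All these blocks are bad, and at least $m+1$ are clean. Markov's inequality gives the bound $dM^2/((m+1)T)=4d(d+1)^2(m+1)/T$. ∎

### B.2 Proof of Proposition 2.2

We combine sample compression with a selection rule in the spirit of Steinhardt et al. (2018). Put

$$
\varepsilon=\frac{2\big(m+d\log(T+1)+\log(1/\beta)\big)}{T-d},
$$

and assume $\varepsilon<1$, since otherwise there is nothing to prove.

Every set $E$ of clean indices contains a set $I$ with $|I|\le d$ and $\hat\theta^{\rm in}_I=\hat\theta^{\rm in}_E$. To see this, apply Helly's theorem to the incenter constraint sets of the demonstrations in $E$, together with $\{\theta:\|\theta\|<\|\hat\theta^{\rm in}_E\|\}$. Any subfamily with empty intersection must include the last set. Hence at most $d$ demonstrations already give the same optimal value. Uniqueness of the least-norm point then gives the same optimizer.

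Fix a set $I$ of at most $d$ clean indices, and condition on its demonstrations. Suppose that $f_I$ has mismatch greater than $\varepsilon$, and let $Z$ count its errors on the other clean demonstrations. Then

$$
\mathbb P(Z\le m)\le2^m\,\mathbb E\,2^{-Z}\le2^me^{-(T-d)\varepsilon/2}\le\beta(T+1)^{-d}.
$$

There are at most $(T+1)^d$ sets $I$, and $f_E$ makes no errors on a clean set $E$. So, with probability at least $1-\beta$, every clean $E$ with $|E|\ge T-m$ has a policy $f_E$ of mismatch at most $\varepsilon$. Assume that this event holds.

The learner selects any set $E$ of $T$ pooled indices such that

$$
\mathbb P_{\mathcal S}(f_E\ne f_{E'})\le2\varepsilon\quad\text{for all }E'\subseteq E\text{ with }|E'|\ge T-m,
$$

and returns $f_E$. The clean index set qualifies, so a choice exists. For any choice, the clean part $E'$ of $E$ has at least $T-m$ elements. The triangle inequality bounds the mismatch of $f_E$ by $2\varepsilon+\varepsilon$. ∎

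### B.3 Proof of Proposition 2.3

By scaling, assume $\|\theta^\star\|=1$; the case $\theta^\star=0$ is trivial. Let $c$ be the centroid of $\mathcal K=(\mathcal C\cap\mathbb B)+\mathbb B/T$. Write $\hat\theta=c+e$, where $\|e\|\le1/((d+1)T)$.

All demonstrations are correct, so $\theta^\star\in\mathcal C\cap\mathbb B$ and $x=\theta^\star-(d+1)e\in\mathcal K$. The Minkowski–Radon inequality gives

$$
\theta':=\hat\theta+\frac{\hat\theta-\theta^\star}d=c+\frac{c-x}d\in\mathcal K .
$$

Fix a clean demonstration $t$ and let $\delta=\delta_t(a_{\hat\theta}(s_t))$. Optimality gives $\langle\hat\theta,\delta\rangle\ge0$. Since $\theta'$ is within distance $1/T$ of $\mathcal C$, we have $\langle\theta',\delta\rangle\le B/T$. Therefore

$$
\rho_{\hat\theta}(s_t)=-\langle\theta^\star,\delta\rangle=d\langle\theta',\delta\rangle-(d+1)\langle\hat\theta,\delta\rangle\le\frac{dB}T.\tag{5}
$$

Put $\varepsilon=(\log|\mathcal N|+\log(1/\beta))/T$. A fixed $\theta\in\mathcal N$ with $\mathbb P_{\mathcal S}(\rho_\theta(s)>dB/T)>\varepsilon$ has regret at most $dB/T$ on all clean contexts with probability at most $e^{-\varepsilon T}$. By a union bound, with probability at least $1-\beta$ no such net point does. This event depends only on the clean sample.

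On this event, (5) implies $\mathbb P_{\mathcal S}(\rho_{\hat\theta}(s)>dB/T)\le\varepsilon$, whatever was inserted. Since regret never exceeds $B$, its mean is at most $dB/T+B\varepsilon$. The bound on $|\mathcal N|$ completes the proof. ∎
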